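\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\def\Ab{\mathbf{A}}\def\Bb{\mathbf{B}}\def\Cb{\mathbf{C}}\def\Db{\mathbf{D}}
\def\Fb{\mathbf{F}}\def\Gb{\mathbf{G}}\def\Ib{\mathbf{I}}\def\Jb{\mathbf{J}}
\def\Mb{\mathbf{M}}\def\bbb{\mathbf{b}}\def\cbb{\mathbf{c}}\def\vb{\mathbf{v}}
\def\wb{\mathbf{w}}\def\xb{\mathbf{x}}\def\yb{\mathbf{y}}
\def\one{\mathbf{1}}\def\zero{\mathbf{0}}
\def\bGamma{\bm{\Gamma}}\def\bgamma{\bm{\gamma}}\def\balpha{\bm{\alpha}}
\def\cI{\mathcal{I}}\def\cQ{\mathcal{Q}}\def\cP{\mathcal{P}}\def\sS{\mathcal{S}}
\def\PP{\mathbb{P}}\def\EE{\mathbb{E}}\def\RR{\mathbb{R}}
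\def\law{\mathrm{Law}}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{An Elementary Proof of Identifiability for Latent Class Regression\\ with Binary Profiles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Models with several discrete latent layers can be interpreted only if the data determine their parameters.
For the \texttt{BLIP} model of Zhou, Gu and Dunson, strict identifiability was derived from two applications of Kruskal's theorem and a combinatorial reconstruction of the loading graph.
We give a short proof that needs neither and quotes no outside result.
Comparing two factorizations of one matrix recovers each latent layer up to a bijection of its states.
For the attribute layer this bijection is affine, and so it is a symmetry of the binary cube.
The hypotheses are unchanged, and the structural ones are needed only at the true parameter.
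The conclusion includes a necessary correction to the definition of label switching.
The same argument gives generic identifiability.
\end{abstract}

\section{Introduction}\label{sec:intro}

Discrete latent variables are used throughout the sciences to summarize many categorical measurements.
In educational testing, binary attributes record which skills a student has mastered \citep{xu2017}.
In ecology, latent classes group sites that host similar species \citep{zhou2025}.
When covariates are available, class membership is commonly linked to them by logistic regression \citep{dayton1988}.
The \texttt{BLIP} model of \citet{zhou2025} combines these ingredients: covariates drive a latent class, the class drives binary attributes, and the attributes drive the responses through a sparse graph.
The basic theorem about this model is its strict identifiability (their Theorem 3.3), and that theorem is the subject of this paper.

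The standard approach to such results, due to \citet{allman2009}, starts from the theorem of \citet{kruskal1977} on three-way tensors.
It has been developed for models with covariates \citep{ouyang2022}, for multilayer models \citep{gudunson2023, lee2025, feldman2026}, and for causal representation learning \citep{zhang2026}.
Arguments that avoid Kruskal's theorem are available for a single latent layer when the graph is known \citep{xu2017}, or when the graph alone is to be recovered \citep{gu2025}.

However, the standard approach has two costs.
Kruskal's theorem is a substantial result, and even its concise proofs are articles in their own right \citep{rhodes2010}.
It also returns the $2^q$ profiles of $q$ attributes in an arbitrary order, so that the individual attributes must be reassembled.
\citet{zhou2025} do this by counting the distinct response probabilities of each item, matching the partitions induced by single-parent items, and testing containment between rows of the graph.
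The recent analysis of \citet{zhang2026}, which allows interactions, compares the sets of items that distinguish pairs of profiles.

We show that both costs can be avoided for \texttt{BLIP}.
Kruskal's theorem is replaced by one paragraph of matrix algebra (Lemma \ref{lemm:views}).
Its conclusion is an equality of joint laws that includes the covariates, so a recovered layer can be treated as observed and the lemma applied again.
The reassembly is replaced by a single equation.
If two parameters have logit vectors $\bbb + \Cb\wb$ and $\bbb' + \Cb'\wb$, then the bijection $\sigma$ matching their profiles satisfies
$$
\bbb + \Cb\,\sigma(\vb) = \bbb' + \Cb'\vb .
$$
Since $\Cb$ has full column rank, $\sigma$ is affine, and an affine bijection of the cube can only permute and flip coordinates (Lemma \ref{lemm:cube}).
The graph is then the support of $\Cb$ and needs no separate analysis.

The two lemmas are classical in substance.
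The first is the full-rank uniqueness argument for latent structure and three-way arrays \citep{anderson1954, harshman1972, leurgans1993}, often associated with Jennrich; \citet{hu2008} uses it with an instrumental variable as one of the three measurements.
The second appears in blind separation of binary signals \citep{talwar1996}.
Working upward one layer at a time follows \citet{gudunson2023} and \citet{zhou2025}.
Our contribution is to reduce the whole theorem to these two facts, both of which are proved here in full.

Section \ref{sec:model} recalls the model, and Section \ref{sec:theo} states the identifiability results.
Section \ref{sec:high_dim} explains why the oracle clustering theorem of \citet{zhou2025} cannot be reproved as stated.
Section \ref{sec:discuss} discusses extensions.
The complete proof of the main theorem is in Appendices \ref{app:strict} and \ref{app:lemmas}.

\textbf{Notations.}
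We write $[k] = \{1, \ldots, k\}$.
A subscript $\cI$ on a vector or matrix selects the entries or rows indexed by $\cI$.
For finite-valued random variables $U$ and $H$, the \emph{table} $\PP(U \mid H)$ is the matrix with $(u, h)$ entry $\PP(U = u \mid H = h)$.
Primed quantities belong to a second parameter value.

\section{Model Formulation}\label{sec:model}

The model is a Markov chain $\xb \to z \to \wb \to \yb$.
The covariates $\xb \in \RR^{p_x}$, with distribution $\cP_x$, and the responses $\yb \in \{0, 1\}^p$ are observed.
The class $z \in [d]$ and the attributes $\wb \in \{0, 1\}^q$ are latent.
The entries of $\wb$ are independent given $z$, those of $\yb$ are independent given $\wb$, and
\begin{equation}\label{eq:model}
\begin{gathered}
\PP(z = h \mid \xb) \propto \exp\{\bgamma_h^\top (1, \xb)\},
\qquad
\PP(w_j = 1 \mid z = h) = \alpha_{j, h},
\\
\logit \PP(y_i = 1 \mid \wb) = \beta_{i, 0} + \sum_{j = 1}^q g_{i, j} \beta_{i, j} w_j .
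\end{gathered}
\end{equation}
The parameter is $\theta = (\Ab, \Bb, \bGamma, \Gb)$.
Here $\Ab = (\alpha_{j, h}) \in (0, 1)^{q \times d}$ has rows $\balpha_j$, the matrix $\Bb = (\beta_{i, j})$ is real, $\bGamma$ has rows $\bgamma_h \in \RR^{p_x + 1}$ with baseline $\bgamma_d = \zero$, and $\Gb = (g_{i, j}) \in \{0, 1\}^{p \times q}$ is the loading graph.
Every value of $z$ and of $\wb$ has positive probability.

Let $\bbb = (\beta_{i, 0}) \in \RR^p$, and let $\Cb = (g_{i, j} \beta_{i, j}) \in \RR^{p \times q}$ have columns $\cbb_j$, so that the vector of logits is $\bbb + \Cb\wb$.
Coefficients $\beta_{i, j}$ with $g_{i, j} = 0$ do not enter the model.
As in \citet{zhou2025}, parameters that differ only in these coefficients are regarded as equal.

\section{Theoretical Properties}\label{sec:theo}

This section specifies label switching for model \eqref{eq:model} and states that it is the only ambiguity.

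\subsection{Strict Identifiability}\label{ssec:strict}

\begin{definition}[Relabeling]\label{defi:relabel}
We write $\theta' \sim \theta$ if $\theta'$ is obtained from $\theta$ by a sequence of the following operations.
\begin{enumerate}[(R1)]
\item
Permute the attributes: apply one permutation to the rows of $\Ab$ and the columns of $\Cb$ and $\Gb$.
\item
Permute the classes: apply one permutation to the columns of $\Ab$ and the rows of $\bGamma$, then restore the baseline by subtracting the new last row of $\bGamma$ from every row.
\item
Flip an attribute, $w_j \mapsto 1 - w_j$: replace $(\balpha_j, \bbb, \cbb_j)$ by $(\one - \balpha_j, \bbb + \cbb_j, -\cbb_j)$.
\end{enumerate}
\end{definition}

Each operation only renames latent states, and so preserves $\law(\xb, \yb)$.
We say that $\cP_x$ has \emph{full rank} if it is not concentrated on an affine hyperplane.
For $S \subseteq [q]$, let $\balpha^S \in \RR^d$ be the entrywise product of the rows $\balpha_j$ with $j \in S$, where $\balpha^\varnothing = \one$.

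\begin{theorem}\label{theo:strict}
Let $\cP_x$ have full rank, and let $\sS_1$ be the set of parameters such that
\begin{enumerate}[(i)]
\item
for some partition $[q] = \cQ_1 \cup \cQ_2 \cup \cQ_3$, each of $\{\balpha^S : S \subseteq \cQ_1\}$ and $\{\balpha^S : S \subseteq \cQ_2\}$ spans $\RR^d$, and the columns of $\Ab_{\cQ_3}$ are distinct;
\item
after reordering its rows, $\Gb$ contains three disjoint copies of $\Ib_q$;
\item
$\beta_{i, j} \ne 0$ whenever $g_{i, j} = 1$.
\end{enumerate}
Let $\theta \in \sS_1$, and let $\theta'$ be any parameter satisfying (iii).
Then $\theta$ and $\theta'$ give the same law of $(\xb, \yb)$ if and only if $\theta' \sim \theta$.
\end{theorem}

The proof is in Appendix \ref{app:strict}.
Intuitively, conditions (i) and (ii) play the same role at different layers.
Each supplies two groups of children whose tables have full rank, and a third group that tells the hidden states apart.

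The space $\sS_1$ is exactly that of \citet[Theorem 3.3]{zhou2025}; their requirement $|\cQ_1|, |\cQ_2| \ge \log_2 d$ follows from the spanning condition.
They compare two members of $\sS_1$, whereas here $\theta'$ need not satisfy (i) or (ii).

Their definition of label switching omits the flips (R3) and the subtraction in (R2), and both must be included for the theorem to be true.
A flip maps $\sS_1$ to itself, because it preserves $\Gb$, condition (iii), the spans in (i) and the distinctness of columns.
It changes $\bbb$, which no permutation does.
Thus identifiability up to permutations alone fails at every point of $\sS_1$.
Likewise, a permutation that moves class $d$ must in general be followed by the subtraction to keep $\bgamma_d = \zero$.
Since Theorem \ref{theo:strict} is an equivalence, its conclusion cannot be sharpened.

Flips can be removed by a sign convention, as in \citet{lee2025}.
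Suppose that the first nonzero entry in each column of $\Cb$ and of $\Cb'$ is required to be positive.
A flip negates a column, so Theorem \ref{theo:strict} then gives identifiability up to the permutations (R1) and (R2) alone.

\subsection{Generic Identifiability}\label{ssec:generic}

Because the structural conditions concern $\theta$ only, a generic result follows by checking that the properties used in the proof hold almost everywhere.

\begin{theorem}\label{theo:generic}
Let $\cP_x$ have full rank and let $q \ge 2 \lceil \log_2 d \rceil + 1$.
Fix $\Gb$ whose rows can be arranged into blocks $\Gb_{\cI_1}, \Gb_{\cI_2}, \Gb_{\cI_3}$, where the first two are $q \times q$ with unit diagonals and the third has no zero column.
Then for Lebesgue-almost every $(\Ab, \Bb, \bGamma)$, each $\theta'$ that satisfies (iii) and gives the same law of $(\xb, \yb)$ as $\theta = (\Ab, \Bb, \bGamma, \Gb)$ has $\theta' \sim \theta$.
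\end{theorem}

The proof is in Appendix \ref{app:generic}.
Compared with Theorem 3.4 of \citet{zhou2025}, we drop the assumption that $\Gb$ has distinct columns and make two others explicit.
The first is the bound on $q$, which provides the partition of $[q]$ that their proof uses.
Some bound is needed: for $q = 1$, $d = 2$ and one binary covariate, the four free entries of $(\Ab, \bGamma)$ act only through the two numbers $\PP(w_1 = 1 \mid \xb)$.
The second is (iii) for $\theta'$, without which an absent edge could be replaced by an edge of weight zero.

\section{Limiting Behavior of the Posterior Clustering}\label{sec:high_dim}

A separate theorem in Section 4.3 of \citet{zhou2025} concerns a fixed number $N$ of observations as $p \to \infty$.
It asserts that the posterior of the classes $z^{(1)}, \ldots, z^{(N)}$ converges almost surely to the \emph{oracle} posterior, which conditions on the covariates and the true attributes $\wb_*^{(1)}, \ldots, \wb_*^{(N)}$.
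We give no new proof of that statement, because it fails under its stated assumptions.

\begin{proposition}\label{prop:oracle}
Let $q = 1$, $d = N = 2$ and $(w_*^{(1)}, w_*^{(2)}) = (0, 1)$, with true values $g_{i, 1} = \beta_{i, 1} = 1$ and $\beta_{i, 0} = \kappa$ for all $i$.
Take independent priors on all entries: uniform for $\Ab$, $\mathrm{Bernoulli}(1/2)$ for $\Gb$, and $N(0, 1)$ for $\Bb$ and $\bgamma_1$.
If $\kappa$ is large enough, then as $p \to \infty$ the posterior odds of $z^{(1)} = z^{(2)}$ converge almost surely to twice the oracle odds.
\end{proposition}

This example has an i.i.d.\ symmetric prior on $\Ab$, and it meets their three assumptions with $\upsilon_0^* = \kappa$, $\upsilon^* = \tau^* = 1$ and $\delta = 1/10$ in their notation.
Intuitively, the two response vectors agree so often that the posterior assigns them the same attribute.
The proof is in Appendix \ref{app:oracle} and is independent of the identifiability results.

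\section{Discussion}\label{sec:discuss}

The proof shows which features of the model are responsible for identifiability.
First, the logistic link for $\yb$ is used in Theorem \ref{theo:strict} only through its injectivity, so it can be replaced by any known injective link.
Second, the covariates help to separate the classes.
When $\cP_x$ has full rank, classes with different slope vectors have different laws of $\xb$, so if all slope vectors differ, the condition on $\Ab_{\cQ_3}$ can be dropped.
Finally, the affine step relies on the additivity of the logits.
With interactions between attributes, graph-based arguments such as that of \citet{zhang2026} are still needed.

\appendix

\section{Identifiability Theory}\label{app:iden}

We deduce Theorem \ref{theo:strict} from two lemmas in Section \ref{app:strict}, prove the lemmas in Section \ref{app:lemmas}, and treat the generic case in Section \ref{app:generic}.

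\subsection{Proof of Theorem \ref{theo:strict}}\label{app:strict}

The first lemma recovers a hidden variable from three conditionally independent measurements.

\begin{lemma}\label{lemm:views}
Let $H$ and $H'$ range over the same set of $k$ states, each state having positive probability.
Let $U, V, T$ be independent given $H$ and let $U', V', T'$ be independent given $H'$, where $U, V$ are finite-valued, $T$ is a random vector, and $\law(U, V, T) = \law(U', V', T')$.
Suppose that $\PP(U \mid H)$ and $\PP(V \mid H)$ have rank $k$, and that the $k$ distributions $\law(T \mid H = h)$ are distinct.
Then for some permutation $\sigma$ of the states,
$$
\law(H, U, V, T) = \law(\sigma(H'), U', V', T') .
$$
\end{lemma}

The second lemma describes the affine permutations of the attribute profiles.

\begin{lemma}\label{lemm:cube}
If a permutation $\sigma$ of $\{0, 1\}^q$ is the restriction of an affine map on $\RR^q$, then $\sigma$ is a permutation of the coordinates followed by flips of some coordinates.
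\end{lemma}

\begin{proof}[Proof of Theorem \ref{theo:strict}]
Relabeling preserves $\law(\xb, \yb)$, which gives one direction.
It also preserves (iii).
For the converse, suppose that $\law(\xb, \yb) = \law(\xb', \yb')$.

Let $\cI_1, \cI_2$ index two of the identity blocks of $\Gb$, and let $\cI_3$ index all remaining rows.
By (ii) and (iii), each of $\Cb_{\cI_1}, \Cb_{\cI_2}, \Cb_{\cI_3}$ contains an invertible diagonal $q \times q$ block.
Consequently,
\begin{enumerate}[(a)]
\item
$\PP(\yb_{\cI_1} \mid \wb)$ and $\PP(\yb_{\cI_2} \mid \wb)$ are invertible;
\item
the distributions $\law(\yb_{\cI_3} \mid \wb = \vb)$, $\vb \in \{0, 1\}^q$, are distinct;
\item
$\Cb$ has rank $q$.
\end{enumerate}
Here (b) and (c) are immediate.
Each table in (a) is the Kronecker product of $q$ tables $\PP(y_i \mid w_j)$ of size $2 \times 2$, and these are invertible because their columns are distinct probability vectors.

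\emph{The attribute layer.}
By (a) and (b), Lemma \ref{lemm:views} applies with $H = \wb$, $U = \yb_{\cI_1}$, $V = \yb_{\cI_2}$ and $T = (\xb, \yb_{\cI_3})$, using the same index sets under $\theta'$.
It gives a permutation $\sigma$ of $\{0, 1\}^q$ with $\law(\xb, \wb, \yb) = \law(\xb', \sigma(\wb'), \yb')$.
Comparing the conditional logits of the responses, we obtain
\begin{equation}\label{eq:affine}
\bbb + \Cb\,\sigma(\vb) = \bbb' + \Cb'\vb,
\qquad \vb \in \{0, 1\}^q .
\end{equation}
By (c), $\Cb$ has a left inverse, so $\sigma$ is affine.
By Lemma \ref{lemm:cube}, we can relabel $\theta'$ through (R1) and (R3) so that $\sigma$ becomes the identity.
Then \eqref{eq:affine} gives $\bbb = \bbb'$ and $\Cb = \Cb'$.
By (iii), $\Gb$ and $\Gb'$ are the supports of $\Cb$ and $\Cb'$, so $\Gb = \Gb'$.

\emph{The class layer.}
We now have $\law(\xb, \wb) = \law(\xb', \wb')$.
For $r = 1, 2$ and $S \subseteq \cQ_r$, the $h$th entry of $\balpha^S$ is $\PP(w_j = 1 \text{ for all } j \in S \mid z = h)$, so $\balpha^S$ is a sum of rows of $\PP(\wb_{\cQ_r} \mid z)$.
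By (i), both of these tables have rank $d$, and the distributions $\law(\wb_{\cQ_3} \mid z = h)$ are distinct.
Lemma \ref{lemm:views} therefore applies with $H = z$, $U = \wb_{\cQ_1}$, $V = \wb_{\cQ_2}$ and $T = (\xb, \wb_{\cQ_3})$.
After relabeling $\theta'$ through (R2), it gives $\law(\xb, z, \wb) = \law(\xb', z', \wb')$.
Hence $\Ab = \Ab'$, and for each $h$,
$$
\bgamma_h^\top (1, \xb)
= \log \frac{\PP(z = h \mid \xb)}{\PP(z = d \mid \xb)}
= (\bgamma_h')^\top (1, \xb)
\qquad \text{for $\cP_x$-almost every } \xb .
$$
As $\cP_x$ has full rank, $\bGamma = \bGamma'$.
\end{proof}

\subsection{Proofs of Auxiliary Lemmas for Theorem \ref{theo:strict}}\label{app:lemmas}

\begin{proof}[Proof of Lemma \ref{lemm:views}]
Let $\Fb = \PP(U \mid H)$, and let $\Jb$ have $(h, v)$ entry $\PP(H = h, V = v)$.
Both have rank $k$.
For a Borel set $E$, let $\Db_E = \diag\big(\PP(T \in E \mid H = h)\big)_h$.
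Computing $\PP(U = u, V = v, T \in E)$ in both models gives
\begin{equation}\label{eq:factor}
\Fb \Db_E \Jb = \Fb' \Db_E' \Jb' .
\end{equation}
When $E$ is the whole space this reads $\Fb\Jb = \Fb'\Jb'$, a matrix of rank $k$.
So $\Fb'$ and $\Jb'$ also have rank $k$, and $\Fb'$ has the same column space as $\Fb$.
Thus $\Fb' = \Fb\Mb$ for an invertible $\Mb$, and cancelling $\Fb$ gives $\Jb = \Mb\Jb'$.
Substitute both into \eqref{eq:factor}, and cancel $\Fb$ on the left and $\Jb'$ on the right:
$$
\Db_E \Mb = \Mb \Db_E' \qquad \text{for every } E .
$$
Hence $M_{h, \ell} \ne 0$ implies $\law(T \mid H = h) = \law(T' \mid H' = \ell)$.
By distinctness, column $\ell$ of $\Mb$ has only one nonzero entry, say in row $\sigma(\ell)$.
This entry is $1$, because $\one^\top \Mb = \one^\top \Fb\Mb = \one^\top \Fb' = \one^\top$.
Since $\Mb$ is invertible, $\sigma$ is a permutation.
Column $\ell$ of $\Fb'$, diagonal entry $\ell$ of $\Db_E'$ and row $\ell$ of $\Jb'$ now equal their unprimed counterparts at $\sigma(\ell)$.
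Multiplying them gives the claimed equality of joint laws.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemm:cube}]
Each coordinate $\sigma_j$ is an affine function taking only the values $0$ and $1$ on the cube.
If it had two nonzero slopes, then starting at a minimizing vertex and changing those two inputs in turn would produce three increasing values.
So each $\sigma_j$ depends on at most one input.
Since $\sigma$ is injective, all $q$ inputs are used, and therefore each is used exactly once.
Finally, a nonconstant binary function of $v_\ell$ is $v_\ell$ or $1 - v_\ell$.
\end{proof}

\subsection{Proof of Theorem \ref{theo:generic}}\label{app:generic}

\begin{proof}
The proof of Theorem \ref{theo:strict} used (ii) only through (a)--(c).
It therefore suffices to verify (a)--(c), (i) and (iii) almost everywhere.
We use the fact that a real analytic function on $\RR^n$ that is not identically zero vanishes only on a null set \citep{mityagin2020}.

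The determinants of $\Cb_{\cI_1}$ and of the two tables in (a) are analytic in $\Bb$.
The unit diagonals allow us to choose $\Bb$ with $\Cb_{\cI_1} = \Cb_{\cI_2} = \Ib_q$, and there all three are nonzero.
This gives (a) and (c) almost everywhere.
If two profiles $\vb, \tilde\vb$ differ in coordinate $j$, choose $i \in \cI_3$ with $g_{i, j} = 1$.
The $i$th entry of $\Cb(\vb - \tilde\vb)$ is then a nonzero linear form in $\Bb$, which gives (b).

For (i), take $|\cQ_1| = |\cQ_2| = \lceil \log_2 d \rceil$, so that $\cQ_3$ is nonempty.
For $r = 1, 2$, list $d$ distinct subsets $S_1, \ldots, S_d$ of $\cQ_r$ in order of nondecreasing size.
The determinant with rows $\balpha^{S_1}, \ldots, \balpha^{S_d}$ is a polynomial in $\Ab \in \RR^{q \times d}$.
It equals $1$ at $\alpha_{j, h} = 1_{j \in S_h}$, where the matrix is $(1_{S_\ell \subseteq S_h})_{\ell, h}$ and is triangular with unit diagonal.
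So the spanning conditions hold almost everywhere.
Distinctness of the columns of $\Ab_{\cQ_3}$ and condition (iii) fail only within finitely many hyperplanes.
\end{proof}

\section{Oracle Clustering}\label{app:oracle}

\begin{proof}[Proof of Proposition \ref{prop:oracle}]
Draw $(g, \beta_0, \beta_1)$ from the prior for one item, and put $\xi_s = 2 \logit^{-1}(\beta_0 + g \beta_1 s) - 1$ for $s \in \{0, 1\}$.
By symmetry, $\EE \xi_s = 0$.
Let $r_{st} = \EE \xi_s \xi_t \in (-1, 1)$.
Given $(w^{(1)}, w^{(2)}) = (s, t)$, the marginal likelihood factors over items.
Item $i$ contributes $(1 + r_{st})/4$ if $y_i^{(1)} = y_i^{(2)}$, and $(1 - r_{st})/4$ otherwise.
Since $r_{00} + r_{11} - 2 r_{01} = \EE(\xi_0 - \xi_1)^2 > 0$, some $s$ has $r_{ss} > r_{01} = r_{10}$.

Let $a$ be the true probability that $y_i^{(1)} = y_i^{(2)}$.
By the strong law of large numbers, $1/p$ times the log likelihood ratio of $(s, s)$ against either $(0, 1)$ or $(1, 0)$ converges almost surely to
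$$
a \log \frac{1 + r_{ss}}{1 + r_{01}} + (1 - a) \log \frac{1 - r_{ss}}{1 - r_{01}} .
$$
The $r_{st}$ do not depend on $\kappa$, and $a \to 1$ as $\kappa \to \infty$, so this limit is positive for large $\kappa$.
The four attribute configurations have positive prior probabilities that do not depend on $p$.
Hence the posterior probability of $w^{(1)} = w^{(2)}$ tends to one almost surely.

Let $\rho \in (0, \infty)$ be the prior odds of $z^{(1)} = z^{(2)}$ given the covariates.
Integrate out $\Ab$.
If the classes differ, every configuration $(s, t)$ has probability $1/4$.
If they agree, it has probability $1/3$ when $s = t$ and $1/6$ when $s \ne t$.
The classes are independent of the responses given the attributes and covariates.
Thus the posterior odds tend to $4\rho/3$, while the oracle odds are $2\rho/3$.
\end{proof}

\end{document}
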